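# Vector Retrieval with Similarity and Diversity: How Good Is Greedy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-vector retrieval selects $k$ candidates whose sum has the largest cosine similarity with a query. Gao, Deng and Zhang proved this problem NP-hard and proposed a greedy heuristic, which performs well in their experiments but was given no guarantee. This paper determines the worst-case behavior of that heuristic up to constant factors. For normalized embeddings with nonnegative similarities, its approximation ratio is $\Theta(1/\log k)$. More precisely, against a set with average pairwise similarity $\mu$, the ratio is $\Theta(\min\{1,\sqrt{1+(k-1)\mu}/\log k\})$. The heuristic therefore loses an unbounded factor only against highly diverse sets. By comparison, Maximal Marginal Relevance (MMR) and $k$-DPP can lose a factor of order $\sqrt k$. Finally, dividing by the squared length of the sum vector in the greedy score removes the logarithm. This gives a single parameter-free ranking in which every prefix achieves at least $1/6$ of the best cosine for its size.

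## 1 Introduction

A retrieval system that supplies passages to a language model should return items that are relevant and do not repeat one another. MMR [2] balances these goals with a tunable weight, and $k$-DPP [3] does so with a determinant. Gao, Deng and Zhang [1] instead score a set by the cosine between the query and the sum of its vectors. They call the resulting problem Vector Retrieval with Similarity and Diversity (VRSD), prove it NP-hard, and solve it heuristically by always adding the candidate that gives the best cosine.

How much can this heuristic lose? Its objective is neither monotone nor submodular, so the usual greedy analysis does not apply. The sum vector also creates a difficulty of its own: *a long sum is hard to turn*. Redundant candidates that each improve the cosine slightly may lengthen the sum so much that better candidates no longer affect its direction. We show that this can happen, and that it costs a logarithmic factor in the worst case.

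The contributions are the following.

- **Approximation Guarantee:** On unit vectors with nonnegative similarities, the unmodified heuristic achieves ratio $\Omega(1/\log k)$. The ratio is constant when the optimum has average pairwise similarity at least $(\log k)^2/k$ (Theorem 1).
- **Matching Instances:** This guarantee is tight at every level of diversity. In particular, the optimal cosine can tend to 1 while the greedy cosine is $O(1/\log k)$ (Theorem 2).
- **Constant-Factor Ranking:** Changing one exponent in the selection rule gives ratio $1/6$ for all $k$ simultaneously, at the same computational cost (Theorem 3).

Earlier work is discussed in Appendix B.

## 2 Theoretical analysis of existing selection rules

### 2.1 Problem Definition

An instance consists of a query $q$ and $n\ge k\ge2$ candidate vectors, some of which may coincide. For a set $S$ of candidates, let $\sigma(S)$ be its sum and let $F(S)=\cos(\sigma(S),q)$. VRSD asks for a $k$-set maximizing $F$. The length of $q$ does not affect $F$. We take $\|q\|=1$, except in explicit examples.

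**Definition 1.** *The greedy heuristic* [1]: Starting from $S=\emptyset$, Greedy repeats the following step $k$ times. It adds to $S$ an unselected candidate $d$ maximizing $F(S\cup\{d\})$, with ties broken arbitrarily.

**Definition 2.** *Acute instances:* An instance is acute if all candidates are unit vectors, $\langle d,d'\rangle\ge0$ for all candidates $d,d'$, and every relevance $a(d)=\langle d,q\rangle$ is nonnegative.

**Definition 3.** *Redundancy:* The redundancy of a $k$-set $S$ of unit vectors is
$$\kappa(S)=\|\sigma(S)\|^2/k=1+(k-1)\,\mathrm{Div}(S),$$
where $\mathrm{Div}(S)$ is the average pairwise similarity, the diversity metric used in [1]. In an acute instance, $1\le\kappa(S)\le k$.

Both normalization and nonnegative pairwise similarity are needed for our guarantee.

*Without normalization*, let $e,f_1,\dots,f_k$ be orthonormal. Take the candidates $e,f_1/k,\dots,f_k/k$ and the query $q=2e+\sum_i f_i$. Greedy starts with $e$ and ends with cosine at most $3/\|q\|$. The other $k$ candidates achieve $\sqrt k/\|q\|$.

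*With negative similarities*, let $k$ be even and $q=(1,0,0)$. Take $k/2$ copies of each of $(\eta,\pm\sqrt{1-\eta^2},0)$, together with $(2\eta,0,\sqrt{1-4\eta^2})$. The optimum is 1. Greedy starts with the last vector, so its cosine is at most $(k+1)\eta/\sqrt{1-4\eta^2}$, which tends to 0 with $\eta$.

### 2.2 Limitations of MMR and k-DPP

MMR selects the candidate maximizing $\lambda\cos(d,q)-(1-\lambda)\max_{d'\in S}\cos(d,d')$. A $k$-DPP whose kernel is the Gram matrix, rescaled by positive quality weights, returns only linearly independent sets. A single instance defeats both.

**Proposition 1.** *For every even $k$ there is an acute instance on which $k$-DPP, and MMR with any $\lambda\in[0,1]$, achieve at most $8/\sqrt k$ times the optimum.*

*Proof.* Let $e,g_1,\dots,g_k,f_1,\dots,f_{k/2}$ be orthonormal. The candidates are the vectors $u_i=(e+g_i)/\sqrt2$ and two copies of each $f_j$. Let $q=2\sqrt2\,e+\sum_j f_j$, so that $\langle u_i,q\rangle=2$ and $\langle f_j,q\rangle=1$.

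Neither method selects both copies of an $f_j$. For MMR, this is because any unselected $u_i$ has higher relevance and lower maximum similarity than a second copy. Each output therefore contains at least $k/2$ of the $u_i$. Its sum has length at least $k/(2\sqrt2)$ and inner product at most $2k$ with $q$, so its cosine is at most $4\sqrt2/\|q\|$. The $k$ copies of the $f_j$ have cosine $\sqrt{k/2}/\|q\|$. ∎

## 3 Greedy retrieval with similarity and diversity

For an algorithm that selects $d_1,d_2,\dots$ in order, write
$$S_t=\{d_1,\dots,d_t\},\quad s_t=\sigma(S_t),\quad r_t=\|s_t\|,\quad A_t=\langle s_t,q\rangle,\quad c_t=A_t/r_t.$$
Put $\Delta_t=c_{t+1}-c_t$ and $L=2+\ln k$. From now on, instances are acute and some candidate has positive relevance. Both rules studied below start with a most relevant candidate, so $A_t>0$. We use three elementary facts.

- We have $\sqrt{r_t^2+1}\le r_{t+1}\le r_t+1$, and hence $\sqrt t\le r_t\le t$.
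- The quantities $A_t$ and $\langle d,s_t\rangle$, for any candidate $d$, are nondecreasing in $t$.
- Every $k$-set $O$ has *representatives*: distinct $o_1,\dots,o_{k-1}$ with $o_t\in O\setminus S_t$. They can be chosen in decreasing order of $t$, since $|O\setminus S_t|\ge k-t$.

### 3.1 Approximation Guarantee

In this subsection the sequence is produced by Greedy. The proof compares each selection with the unused members of a good set, and also with *Greedy's own later selections*. The first comparison forces progress. The second limits how long the sum can become while that progress continues.

**Lemma 1.** *Let $1\le t<k$, and let $W$ be a set of candidates disjoint from $S_t$, with sum $w$. Then*
$$\langle w,q\rangle-c_{t+1}\frac{\langle w,s_t\rangle}{r_t}\le |W|\Big(r_t\Delta_t+\frac{c_{t+1}}{2r_t}\Big).\tag{1}$$
*Consequently, for $t<u\le k$,*
$$r_u(c_u-c_{t+1})+r_t\Delta_t\le(u-t)\Big(r_t\Delta_t+\frac{c_{t+1}}{2r_t}\Big).\tag{2}$$

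*Proof.* For $d\in W$, the greedy choice and the concavity of the square root give
$$c_tr_t+a(d)\le c_{t+1}\|s_t+d\|\le c_{t+1}\Big(r_t+\frac{\langle d,s_t\rangle}{r_t}+\frac1{2r_t}\Big).$$
Summing over $W$ proves (1). For (2), take $W=S_u\setminus S_t$. Then $\langle w,q\rangle=c_ur_u-c_tr_t$, and Cauchy–Schwarz gives $\langle w,s_t\rangle/r_t\le r_u-r_t$. ∎

Every use of (2) incurs an error from its last term, so we want to cross the whole run in few jumps. The next lemma chooses the jumps.

**Lemma 2.** *Let $0<T-p\le k$, and let $y_p,\dots,y_T\in[k^{-2},1]$, with $y_T$ the smallest. There are indices $p=t_0<\dots<t_N=T$, with $N\le7L^2$, such that any two consecutive ones $t<u$ satisfy*
$$\frac1{u-t}\sum_{j=t}^{u-1}y_j\ \ge\ e^{-1/(4L^2)}\sqrt{y_ty_u}.$$

*Proof.* Let $\delta=1/L$. Let $h$ be the greatest convex function on $[p,T]$ with $h(j)\le\ln y_j$ for all $j$. It is piecewise linear, and it is nonincreasing because $y_T$ is smallest. Its vertices, including $p$ and $T$, are integers $j$ with $h(j)=\ln y_j$.

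1\. *Choosing the indices.* Each edge has a descent rate $-h'\in[0,2L]$. Put $\rho_0=\delta^2/k$, and classify the rates by the intervals $[0,\rho_0]$ and $(\rho_0(1+\delta)^{i-1},\rho_0(1+\delta)^i]$ for $i\ge1$. The rates are monotone, and $\ln(1+\delta)\ge1/(L+1)$. Hence the rate class changes at no more than
$$1+(L+1)\ln(2kL^3)\le3L^2$$
vertices.

Also classify the vertices by the height $\lfloor-h/\delta\rfloor$, which takes at most $2L^2$ values. Mark each vertex where the rate class changes, and mark the first and last vertex of each height class. There are at most $7L^2$ marks, including $p$ and $T$. These are the indices $t_i$.

2\. *Comparing with the chord.* Let $t<u$ be consecutive marks. We claim that the chord of $h$ over $[t,u]$ exceeds $h$ by at most $\delta^2/4$. This is clear if $[t,u]$ is a single edge.

Otherwise, all vertices in $[t,u]$ share a height class and all edges share a rate class. If the rates range from $\rho_{\min}$ to $\rho_{\max}$, the gap is at most $(u-t)(\rho_{\max}-\rho_{\min})/4$. In the lowest rate class this is at most $k\rho_0/4=\delta^2/4$. In any other class it is at most
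$$\delta\rho_{\min}(u-t)/4\le\delta\,(h(t)-h(u))/4\le\delta^2/4.$$

3\. *Averaging.* The chord is nonincreasing, so its mean over $j=t,\dots,u-1$ is at least $(h(t)+h(u))/2$. The mean of $\ln y_j$ is therefore at least $\ln\sqrt{y_ty_u}-\delta^2/4$. The AM–GM inequality completes the proof. ∎

**Lemma 3.** *Let $2\le T\le k$, $c=c_T$ and $\beta>0$. Suppose that*
$$r_t\Delta_t+\frac c{2r_t}\ge2\beta\quad\text{whenever }1\le t<T\text{ and }c_{t+1}\le c.$$
*Then $\beta r_T\le(43L)^2c$.*

*Proof.* We may assume $\beta r_T>2c$. Put $y_t=\Delta_t/c$ for $t<T$. Where it applies, the hypothesis reads
$$r_t^2y_t+\tfrac12\ge2\beta r_t/c.\tag{3}$$

1\. *The final ascent.* Since $2r_{T-1}\ge r_T$, inequality (3) gives $r_{T-1}^2y_{T-1}>1$. Let $p$ be the least index such that $r_t^2y_t>1$ for all $p\le t<T$. Then $0<c_p<\dots<c_T$, so
$$\sum_{t=p}^{T-1}y_t<1.\tag{4}$$
As $r_1=1$, this forces $p\ge2$. Applying (2) with $t=p-1$ and $u=p+1$ gives
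$$r_{p+1}y_p\le r_{p-1}y_{p-1}+1/r_{p-1}\le2/r_{p-1}.$$
Thus $r_p^2y_p\le2r_p/r_{p-1}\le4$.

Define $y_T=\beta/(cr_T)$, which exceeds $2/r_T^2\ge k^{-2}$. For $p\le t<T$, inequality (3) gives $\frac32r_t^2y_t\ge2\beta r_t/c$, so $y_t\ge y_T$. Lemma 2 therefore applies to $y_p,\dots,y_T$.

2\. *One jump.* Put $\omega_t=r_t\sqrt{y_t}$ for $p\le t\le T$. Then $\omega_t>1$, $\omega_p\le2$ and $\omega_T^2=\beta r_T/c$. Let $t<u$ be consecutive indices from Lemma 2. Add the inequality $(r_u-r_t)\Delta_t\le(u-t)\Delta_t$ to (2), and divide by $(u-t)c$:
$$\frac{r_u}{u-t}\sum_{j=t}^{u-1}y_j\le(r_t+1)y_t+\frac1{2r_t}.$$
Using Lemma 2 and dividing by $\sqrt{y_t}$, we obtain
$$\omega_u\le e^{1/(4L^2)}\Big(\omega_t+\sqrt{y_t}+\frac1{2\omega_t}\Big).\tag{5}$$

3\. *All jumps.* Iterate (5) from the last index $t_i$ with $\omega_{t_i}\le L$. By (4) and Cauchy–Schwarz, the terms $\sqrt{y_t}$ sum to at most $\sqrt N$. The term $1/(2\omega_t)$ is at most $1/2$ in the first jump and at most $1/(2L)$ afterwards. Hence
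$$\omega_T\le e^{7/4}\Big(L+\sqrt7L+\frac12+\frac{7L}2\Big)\le43L.\qquad∎$$

The last lemma shows that the cosine cannot collapse once enough relevance has been collected.

**Lemma 4.** *Let $O$ be a $k$-set and $R=\|\sigma(O)\|$. For $1\le T\le k$,*
$$\frac1{c_k}\le\frac1{c_T}+\frac{5R}{A_T}.$$

*Proof.* Let $o_t$ be representatives of $O$, and let $U=\max_{T\le t\le k}1/c_t$. The greedy choice gives $c_{t+1}\ge A_t/\|s_t+o_t\|$, that is,
$$c_{t+1}^{-2}\le c_t^{-2}+\frac{1+2\langle o_t,s_t\rangle}{A_t^2}.\tag{6}$$
Assume $T<k$, since otherwise there is nothing to prove. For $x\ge A_T$, let $j<k$ be the last index with $A_j\le x$. Then
$$\sum_{t=T}^{j}\langle o_t,s_t\rangle\le\langle\sigma(O),s_j\rangle\le Rr_j\le RUx.$$
Since $A_t^{-2}=\int_{A_t}^\infty2x^{-3}\,dx$, it follows that
$$\sum_{t=T}^{k-1}\frac{\langle o_t,s_t\rangle}{A_t^2}\le\int_{A_T}^\infty2RUx^{-2}\,dx=\frac{2RU}{A_T}.$$
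Summing (6) and using $k\le R^2$ gives $U^2\le c_T^{-2}+R^2/A_T^2+4RU/A_T$. Therefore $U\le1/c_T+5R/A_T$. ∎

We can now prove the guarantee.

**Theorem 1.** *On every acute instance, and for every $k$-set $O$, Greedy satisfies*
$$F(S_k)\ \ge\ \frac1{610}\min\Big\{1,\frac{\sqrt{\kappa(O)}}{2+\ln k}\Big\}\,F(O).$$

*Proof.* Write $\phi=F(O)$, which we may assume is positive. Put $\kappa=\kappa(O)$, $R=\sqrt{k\kappa}$ and $\beta=\phi R/(8k)$. The total relevance of $O$ is $\phi R$. Let $T$ be the first index with $A_T>\phi R/2$, and let $T=k$ if there is none. We claim that
$$c_T\ge\phi\min\Big\{\frac18,\frac{\sqrt\kappa}{600L}\Big\}.\tag{7}$$
This proves the theorem. Indeed, either $T=k$, or Lemma 4 gives $\phi/c_k\le\phi/c_T+10$.

To prove (7), assume $c_T\le\phi/4$. Then $T\ge2$, because $T=1$ would give $c_1=A_1>\phi/2$.

1\. *Forced progress.* Let $t<T$ with $c_{t+1}\le\phi/4$. The sum $w$ of $O\setminus S_t$ satisfies $\langle w,q\rangle\ge\phi R-A_t\ge\phi R/2$ and $\langle w,s_t\rangle\le\langle\sigma(O),s_t\rangle\le Rr_t$. By (1),
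$$r_t\Delta_t+\frac{c_{t+1}}{2r_t}\ge\frac{\phi R}{4k}=2\beta.\tag{8}$$
Lemma 3 now yields
$$c_T^2=\frac{c_TA_T}{r_T}\ge\frac{\beta A_T}{(43L)^2}.$$
If $A_T\ge\phi R/24$, then $\beta A_T\ge\phi^2\kappa/192$, and (7) follows because $43\sqrt{192}<600$. It remains to treat the case $T=k$.

2\. *A large cosine in the second half.* Suppose $c_j>\phi/4$ for some $j\ge k/2$, and take the last such $j$. For $j\le t<k$, inequality (8) gives
$$c_t\le c_{t+1}\Big(1+\frac1{2r_t^2}\Big)\le c_{t+1}\frac{t+1}t.$$
Hence $c_k\ge c_j/2>\phi/8$, and (7) holds.

3\. *No large cosine in the second half.* Otherwise (8) holds for all $k/2\le t<k$. For these $t$, use $r_{t+1}-r_t\ge\frac1{2r_t}-\frac1{8r_t^3}$ and $r_t^3\ge\sqrt{k/2}$ to get
$$a(d_{t+1})=r_t\Delta_t+c_{t+1}(r_{t+1}-r_t)\ge2\beta-\frac{\phi}{32\sqrt{k/2}}\ge\beta.$$
There are $\lfloor k/2\rfloor\ge k/3$ such steps. Thus $A_k\ge\phi R/24$, and step 1 gives (7). ∎

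### 3.2 Infeasibility of a Constant Ratio

The logarithm in Theorem 1 cannot be removed, and the dependence on redundancy cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all sufficiently large $k$ and every $\kappa\in[1,k]$, there is an acute instance in $\mathbb R^{2k+1}$ containing a $k$-set $O$ with $\kappa(O)=\kappa$ and $F(O)>0$, on which every run of Greedy satisfies*
$$F(S_k)\le\frac{C\sqrt\kappa}{\ln k}\,F(O).$$
*For $\kappa=1$, moreover, $F(O)\ge1-C/\ln^2k$.*

The construction adds $o(k)$ decoys to $O$. They share a common direction, with weights that decrease slowly. Decoys that are close in the intended order are made slightly less similar than that direction alone would make them. This gives the next decoy just enough advantage to be selected. Greedy takes all the decoys and builds a sum of length about $\sqrt k\ln k$, which is too long for orthonormal members of $O$ to turn. Appendix C gives the full proof.

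**Corollary 1.** *On acute instances, the worst-case approximation ratio of Greedy is $\Theta(1/\log k)$. In dimension $D\ge2$, its worst-case ratio over all $k$ is $\Theta(1/\log D)$.*

*Proof.* The first statement follows from Theorems 1 and 2. For the second, the Gram matrix $G$ of a $k$-set $O$ has entries in $[0,1]$, trace $k$ and rank at most $D$. Hence
$$k\,\kappa(O)=\sum_{i,j}G_{ij}\ge\sum_{i,j}G_{ij}^2\ge k^2/D.$$
If $k>D^2$, then $\sqrt{\kappa(O)}\ge k^{1/4}\ge L/4$, and Theorem 1 gives a constant ratio. If $k\le D^2$, it gives $\Omega(1/\log D)$. Theorem 2 with $k=\lfloor(D-1)/2\rfloor$ and $\kappa=1$ gives the upper bound. ∎

### 3.3 A constant-factor algorithm for vector retrieval

The decoys succeed because the cosine does not charge for lengthening the sum. Algorithm 1 introduces such a charge by dividing by the length once more.

> **Algorithm 1: Squared-Length Greedy**
>
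> **Input:** Candidate vectors and a query $q$.
> **Output:** A ranking $d_1,\dots,d_n$.
>
> 1. Set $s=0$.
> 2. For $t=1,\dots,n$: let $d_t$ be an unselected candidate $d$ maximizing $\langle s+d,q\rangle/\|s+d\|^2$, and set $s=s+d_t$.

The output is still evaluated by the original cosine objective.

**Theorem 3.** *On every acute instance, Algorithm 1 satisfies $F(S_k)\ge F(O)/6$ for every $k\le n$ and every $k$-set $O$.*

*Proof.* Fix $k$ and $O$ with $F(O)>0$. Put $R=\|\sigma(O)\|$ and $P=F(O)R$, and let $z_t=r_t^2/A_t$. Define
$$m(d)=1+2\langle d,s_k\rangle,\qquad M=\sum_{d\in O}m(d),\qquad\theta=M/P.$$
Since $R,r_k\ge\sqrt k$, we have $k\le M\le k+2Rr_k\le3Rr_k$. It suffices to show $z_k\le2\theta$, because then
$$c_k=\frac{r_k}{z_k}\ge\frac{r_kP}{2M}\ge\frac{F(O)}6.$$

The first selection has maximum relevance, so $z_1\le k/P\le\theta$. Let $\tau\le k$ be the last index with $z_\tau\le\theta$. We may assume $\tau<k$. For $\tau\le t<k$ and $d\notin S_t$, the selection rule gives $z_{t+1}(A_t+a(d))\le r_t^2+m(d)$. Since $z_{t+1}>\theta$,
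$$A_t(z_{t+1}-z_t)\le m(d)-\theta a(d).\tag{9}$$
At $t=\tau$ the left side is positive, so the right side is positive for every $d\notin S_\tau$. Apply (9) to the representatives $o_t$ of $O$ and sum:
$$z_k-z_\tau\le\frac1{A_\tau}\sum_{d\in O\setminus S_\tau}\big(m(d)-\theta a(d)\big)\le\frac{M-\theta(P-A_\tau)}{A_\tau}=\theta.\qquad∎$$

### 3.4 Time complexity analysis

Each step of Algorithm 1 needs one new inner product per candidate. The first $k$ results therefore cost $O(knD)$ arithmetic operations in dimension $D$, as they do for Greedy. For a fixed $k$, one can run both rules and keep the set with the larger cosine. The result is never worse than the heuristic of [1] and always achieves at least $1/6$ of the optimum.

## 4 Conclusion

On normalized embeddings with nonnegative similarities, greedy sum-vector retrieval has approximation ratio $\Theta(1/\log k)$. This separates it from MMR and $k$-DPP on the sum-vector objective. Its loss is unbounded only against sets that are nearly orthogonal on average, and it arises from lengthening the sum for small gains in cosine. Charging for that length gives a ranking with a constant guarantee at every cutoff.

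## Appendix

## A Limitations

Theorems 1 and 2 determine orders of growth. Their constants are too loose to predict performance at the values $k\le18$ tested in [1], and the constant $1/6$ is not claimed to be optimal. We report no experiments. The average pairwise similarities in [1] are all positive, but acuteness is a stronger condition because it concerns every pair. The instances of Theorem 2 have nonnegative inner products; we do not claim that they can be realized with nonnegative coordinates.

## B Extended Related Work

The problem and the heuristic are due to Gao, Deng and Zhang [1], who prove no approximation bound. Lu and Sidiropoulos [4] optimize a weighted difference of relevance and pairwise similarity. They prove tightness of a nonconvex relaxation and local convergence, which does not give a ratio for the cosine objective.

For unit vectors, $F(S)$ equals $k\bar a/\sqrt{k+k(k-1)\mathrm{Div}(S)}$, where $\bar a$ is the mean relevance. This is the merit function of Hall's correlation-based feature selection [5]. Our results therefore also describe $k$ steps of forward selection on that merit, when it is computed from nonnegative Pearson correlations.

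Guarantees based on the submodularity ratio [6, 7] require a monotone objective. Greedy geodesic ascent [8] also aligns a normalized sum with a target, but it reweights the sum at every step, so accumulated length is no obstacle. Kernel herding [9] uses equal weights, but it allows repetition and minimizes the distance to a fixed mean.

The closest precedent for Theorem 3 is the work of Klimm, Pfetsch, Raber and Skutella [10]. They maximize a linear profit subject to a budget on a positive semidefinite quadratic form with nonnegative entries. Their greedy rule divides marginal profit by marginal quadratic cost, and with partial enumeration it achieves ratio $1-\sqrt3/e$. The Cauchy–Schwarz bound on $M$ in our proof has a counterpart in their analysis. Their problem has a given budget and no exact cardinality requirement, while Theorem 3 controls a quotient at every cardinality.

## C Proof of Theorem 2

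Throughout, $\varepsilon>0$ is a sufficiently small absolute constant. The constants $C_1,C_2,C_3$ are absolute and do not depend on $\varepsilon$.

### C.1 Scalar Sequences

For $u\ge1$, define
$$\ell(u)=8+\ln u,\qquad X(u)=\tfrac12u^{3/4},\qquad B(u)=\varepsilon u^{1/4}\ell(u)^2,$$
and set $X(0)=B(0)=0$. The function $u^{-1/2}\ell(u)^2$ is decreasing, so $\ell(u)\le8u^{1/4}$. Differentiation gives
$$X''=-\tfrac3{32}u^{-5/4},\qquad B'=\varepsilon u^{-3/4}\big(\tfrac14\ell^2+2\ell\big),\qquad B''=-\varepsilon u^{-7/4}\big(\tfrac3{16}\ell^2+\ell-2\big).$$
For integers $t\ge0$, put $x_t=X(t)$. For $t\ge1$, put
$$v_t=x_t-x_{t-1},\qquad b_t=B(t)-B(t-1),\qquad a_t=v_t-b_t,$$
$$\gamma_t=B(t)/x_t=2\varepsilon t^{-1/2}\ell(t)^2,\qquad\eta_t=\varepsilon t^{-3/4}\ell(t)^2.$$
These sequences have the following properties.

**(a)** We have $\frac38t^{-1/4}\le v_t\le\frac12$ and $\gamma_t\le128\varepsilon\le\frac12$. The sequence $\eta_t$ is decreasing, and $\eta_t\le64\varepsilon t^{-1/4}$.

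**(b)** We have $b_1=\eta_1$. For $t\ge2$, the bound $B'\le\frac\varepsilon2u^{-3/4}\ell^2$ gives
$$0<b_t\le\frac{\eta_t}2\int_0^1(1-\theta/2)^{-3/4}\,d\theta<0.65\,\eta_t.$$
Since $\gamma_tv_t\ge0.75\,\eta_t$, it follows that
$$\gamma_tv_t-b_t>\eta_t/10\qquad(t\ge2).\tag{10}$$

**(c)** The sequence $a_t$ is positive, by (a) and (b). It is also strictly decreasing. Indeed, $-B''\le20\varepsilon u^{-5/4}$ makes $X-B$ strictly concave on $[1,\infty)$, and $a_1=\frac12-64\varepsilon>0.35>v_2>a_2$.

### C.2 The Instance

Let $m=\lceil(k\ln^2k)^{2/3}\rceil$, which is at most $k$ for large $k$, and let $\beta=\eta_m/10$. For $1\le i<j\le m$, put
$$\nu_{ij}=\nu_{ji}=\frac1{8\sqrt j}\exp\Big(-\frac{j-i}{\sqrt i}\Big).$$
Let $H$ be the symmetric $m\times m$ matrix with $H_{ii}=1-v_i^2\ge\frac34$ and $H_{ij}=-\nu_{ij}$ for $i\ne j$.

For $x>0$ we have $\sum_{l\ge1}e^{-l/x}\le x$. Hence $\sum_{j>i}\nu_{ij}\le\frac18$ for each $i$, and $\sum_{i<j}\nu_{ij}\le\frac18$ for each $j$. By diagonal dominance, $H\succeq\frac12I$.

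Choose $g_1,\dots,g_m\in\mathbb R^m$ with Gram matrix $H$, and let $h\in\mathbb R^m$ satisfy $\langle h,g_i\rangle=b_i$ for all $i$. Then
$$\|h\|^2=b^\top H^{-1}b\le2\sum_{t\ge1}\eta_t^2\le1,$$
because the series converges and is $O(\varepsilon^2)$.

Work in the orthogonal sum $\mathbb Re\oplus\mathbb R^m\oplus\mathbb R^k$, where $e$ is a unit vector. Let $O$ consist of $k$ unit vectors in the last summand, with pairwise inner products $(\kappa-1)/(k-1)$. Then $\kappa(O)=\kappa$. The candidates are the members of $O$ and the $m$ decoys
$$d_i=v_ie+g_i.$$
The query is
$$q=e-h+\frac\beta\kappa\,\sigma(O).$$

Each decoy is a unit vector with $\langle d_i,q\rangle=a_i>0$. Each member of $O$ has inner product $\beta$ with $q$ and is orthogonal to the decoys. For $i<j$,
$$\langle d_i,d_j\rangle=v_iv_j-\nu_{ij}\ge\Big(\frac9{64}-\frac18\Big)j^{-1/2}>0.$$
The instance is therefore acute.

### C.3 The Greedy Run

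**Lemma 5.** *The first $m$ selections of Greedy are $d_1,\dots,d_m$, and each is the unique best choice.*

*Proof.* The first selection is $d_1$, by (c) and because $\beta\le6.4\varepsilon<a_1$. Suppose that $d_1,\dots,d_{t-1}$ have been selected, where $2\le t\le m$. Write $\gamma=\gamma_t$ and $s_t=d_1+\dots+d_t$.

1\. *A sufficient condition.* Put $A=\langle s_t,q\rangle=(1-\gamma)x_t$ and $Q=\|s_t\|^2\ge x_t^2$. For a competing candidate $d$, define
$$\alpha=\langle d_t-d,q\rangle\le v_t,\qquad\pi=\langle d_t-d,s_{t-1}\rangle.$$
Up to the common factor $1/\|q\|$, the scores of $d_t$ and $d$ are $A/\sqrt Q$ and $(A-\alpha)/\sqrt{Q-2\pi}$. Both are positive. Squaring shows that $d_t$ is strictly better exactly when
$$\pi<\frac{Q\alpha}A\Big(1-\frac\alpha{2A}\Big).$$
Since $2A\ge x_t$, we have $1-\alpha/(2A)\ge1-v_t/x_t=x_{t-1}/x_t$. It therefore suffices to prove
$$\alpha>0\quad\text{and}\quad(1-\gamma)\pi<\alpha x_{t-1}.\tag{11}$$

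2\. *Competitors in $O$.* Here $\pi\le x_{t-1}v_t$ and $\alpha=v_t-b_t-\beta$. Since $\beta\le\eta_t/10$, inequality (10) gives $\alpha>(1-\gamma)v_t$. So (11) holds.

3\. *Later decoys.* Let $d=d_j$ with $j>t$. Then $\alpha>0$ by (c), and
$$\pi=x_{t-1}(v_t-v_j)-Z,\qquad Z=\sum_{i<t}(\nu_{it}-\nu_{ij}).$$
Define $E=(b_t-b_j)-\gamma(v_t-v_j)$. The second condition in (11) is equivalent to $E<(1-\gamma)Z/x_{t-1}$. We have $(1-\gamma)/x_{t-1}\ge t^{-3/4}$, and step 4 shows $Z>0$. It is thus enough to prove
$$E<t^{-3/4}Z.\tag{12}$$
We bound both sides in terms of $\psi=\min\{1,(j-t)/\sqrt t\}$.

4\. *A lower bound on $Z$.* For $i<t$ we have $\nu_{ij}\le\nu_{it}e^{-(j-t)/\sqrt t}$, so $Z\ge\frac\psi2\sum_{i<t}\nu_{it}$. Consider the $\lfloor\sqrt t\rfloor\ge\sqrt t/2$ indices immediately below $t$. Each satisfies $i\ge t/2$, and hence $\nu_{it}\ge e^{-\sqrt2}/(8\sqrt t)$. Therefore
$$Z\ge\frac{e^{-\sqrt2}}{32}\,\psi\ge\frac\psi{144}.\tag{13}$$

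5\. *An upper bound on $E$.* With $\Phi=-B''+\gamma X''$,
$$E=\int_0^1\int_{t-\theta}^{j-\theta}\Phi(u)\,du\,d\theta.$$
Write $\ell=\ell(t)$ and $u=te^y$. In the range of integration, $u\ge t-1\ge t/2$ and $y\ge-2/t$. The derivative formulas give
$$\Phi(u)\le\frac{3\varepsilon}{16}u^{-5/4}\Big[u^{-1/2}(\ell+y+3)^2-t^{-1/2}\ell^2\Big].$$
Since $0<\ell+y+3\le\ell e^{(y+3)/\ell}$, this implies
$$\Phi(u)\le\frac{3\varepsilon}{16}u^{-5/4}t^{-1/2}\ell^2(e^\xi-1),\qquad\xi=\frac6\ell-\Big(\frac12-\frac2\ell\Big)y.$$

Recall that $8\le\ell\le8\sqrt t$. If $y\ge24/\ell$, then $\xi\le0$. So $\Phi$ can be positive only on $[t-1,te^{24/\ell}]$, an interval of length at most $C_1t/\ell$. Throughout the range, $\xi\le6/\ell+1/t\le14/\ell$, and hence $\Phi(u)\le C_2\varepsilon t^{-7/4}\ell$. Consequently
$$E\le C_2\varepsilon t^{-7/4}\ell\,\min\{j-t,\ C_1t/\ell\}\le C_3\varepsilon t^{-3/4}\psi.$$
For $\varepsilon<1/(144C_3)$, this bound and (13) prove (12). ∎

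### C.4 The Final Cosine

By Lemma 5, Greedy returns all $m$ decoys and $k-m$ members of $O$. Its sum has length at least $x_m$ and inner product at most $x_m+\beta k$ with $q$. For large $k$,
$$\|q\|\,F(S_k)\le1+\frac{\beta k}{x_m}=1+\frac{\varepsilon k\,\ell(m)^2}{5m^{3/2}}\le2.$$
On the other hand,
$$\|q\|\,F(O)=\frac{\beta\sqrt k}{\sqrt\kappa},\qquad\beta\sqrt k=\frac{\varepsilon\sqrt k\,\ell(m)^2}{10\,m^{3/4}}=\Theta(\ln k).$$
Hence $F(S_k)/F(O)=O(\sqrt\kappa/\ln k)$. Finally, if $\kappa=1$, then $\|q\|^2\le2+\beta^2k$, so
$$F(O)\ge1-\frac1{\beta^2k}=1-O(1/\ln^2k).$$
This completes the proof of Theorem 2. ∎
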